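# Three Cycle Covers: Third-Integer ATSP Vertices with Integrality Gap Approaching 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies the third-integer vertices of the subtour elimination polytope of the Asymmetric Traveling Salesman Problem (ATSP), that is, the vertices that are averages of three cycle covers. We construct such vertices on $n$ nodes with integrality gap at least $3/2-2^{-\sqrt{\log_2 n}}$, for all large $n$. They are *collapsible*: they reduce to two nodes by repeatedly shrinking tight pairs, like the extremal half-integer vertices for $9\le n\le 12$. We prove that no collapsible third-integer vertex has gap above $3/2$, so the constant is exact for this class. We also identify two obstacles to enumerating vertices through triples of cycle covers. Testing whether a third-integer point is a vertex is at least as hard as testing whether a sparse integer matrix has full column rank, and at most a $2^{O(n)}/n!$ fraction of all triples yields a vertex.

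# 1 Introduction

The metric Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest tour through $n$ nodes, under non-negative arc costs that satisfy the triangle inequality. Its standard linear relaxation is the Asymmetric Subtour Elimination Problem (ASEP), and the worst ratio between the two optima is the integrality gap. Svensson, Tarnawski, and Végh [12] proved that this gap is bounded by a constant, and Hajiaghayi and Yun [7] recently obtained a bound below $12.27$. The best lower bound is $2$, due to Charikar, Goemans, and Karloff [4] and to Boyd and Elliott-Magwood [2, 5]; see also [9].

These lower bounds come from half-integer solutions, and computational work has concentrated on the same class. Elliott-Magwood [5] enumerated the half-integer vertices for $n\le 9$, and Vercesi et al. [13] improved the lower bounds for $16\le n\le22$ by a heuristic search. Sosso, Bernardelli, and Gualandi [11] extended the enumeration to $n=12$. They generate candidates as averages of two cycle covers, recognize the vertices with a combinatorial *circuit* test, and compute the gap of each vertex. As future work, they propose to treat averages of three or more cycle covers in the same way.

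The goal of this work is to find out what three covers can offer. The gap of a vertex $\overline x$ is measured over the metric costs for which $\overline x$ is *optimal*, and this requirement prevents a direct reuse of the known examples. Multiplying a half-integer solution of [4] by $4/3$ gives a third-integer circulation for which every tour is almost $3/2$ times as expensive. However, that circulation violates the degree constraints and costs a third more than the ASEP optimum. We are not aware of an earlier family of third-integer vertices whose gap approaches $3/2$.

*Our contributions.* Our main result is such a family (Theorem 2). Its recursive layout, in which long chains serve as the rungs of a larger chain, follows [4]. The new ingredient is a cell with two rungs. The degree constraints of the cell force the values $1/3$ and $2/3$, and a tour must pay extra to traverse both rungs cheaply. The error after $k$ levels can be made exponentially small in $k$, whereas it is of order $1/k$ in [4].

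We then show that $3/2$ cannot be improved among *collapsible* third-integer points (Theorem 1 and Corollary 1). Collapsible points are a directed counterpart of the cycle cut instances of Jin, Klein, and Williamson [8], and our proof uses their idea of a top-down induction over tight sets. The class contains the half-integer solutions of [4] and all the maximizers listed in [11, Appendix D] for $9\le n\le12$. We do not prove this upper bound for arbitrary third-integer vertices, and we do not improve the general lower bound of $2$.

Finally, we examine the other two stages of the method of [11]. The extremality test for three covers encodes arbitrary homogeneous linear systems (Theorem 3). Moreover, for each fixed $\alpha\ge3$, only a superexponentially small fraction of the $\alpha$-tuples of covers yields a vertex (Theorem 4).

*Outline.* Section 2 fixes the notation and proves the upper bound. Section 3 constructs the vertices, and Section 4 bounds their gap from below. Section 5 concerns extremality checking and vertex generation. Section 6 lists open questions.

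# 2 Third-integer points and collapsibility

## 2.1 The gap of a vertex

We use the notation of [11]. Let $V$ be a set of $n$ nodes. The polytope $\mathfrak P^n$ consists of the non-negative vectors $x$, indexed by the arcs of the complete digraph on $V$, such that

$$x(\delta^+(v))=x(\delta^-(v))=1\quad\forall v\in V,\qquad\quad x(\delta^+(U))\ge1\quad\forall\,\emptyset\ne U\subsetneq V .$$

A set $U$ is *tight* if $x(\delta^+(U))=1$. A point $x\in\mathfrak P^n$ is a vertex if and only if no other point of $\mathfrak P^n$ vanishes outside the support of $x$ and is tight on all tight sets of $x$.

Let $\mathfrak P^n_\alpha$ be the set of points of $\mathfrak P^n$ whose components are multiples of $1/\alpha$, and let $\mathfrak X^n_\alpha$ be the set of vertices among them. The points of $\mathfrak P^n_\alpha$ are exactly the feasible averages of $\alpha$ cycle covers [11, Remark 1]. For $\alpha=3$ we call them *third-integer*.

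For a metric cost $c$, let $\mathrm{ATSP}(c)$ be the cost of a cheapest tour and let $\mathrm{ASEP}(c)=\min\{c\cdot x\mid x\in\mathfrak P^n\}$. The gap of a vertex $\overline x$ is

$$\mathrm{Gap}(\overline x):=\sup\left\{\frac{\mathrm{ATSP}(c)}{\mathrm{ASEP}(c)}\;\middle|\;c\text{ metric},\ c\cdot\overline x=\mathrm{ASEP}(c)>0\right\}.$$

We represent a third-integer point $x$ by the multigraph with $3x_{uv}$ copies of each arc $uv$. All multigraphs are directed and loopless. We call one *3-regular* if all its in-degrees and out-degrees equal $3$. Let $d(U)$ count the arcs that enter or leave $U$. In a 3-regular multigraph exactly half of these arcs leave $U$. Hence such a multigraph represents a point of $\mathfrak P^n_3$ if and only if $d(U)\ge6$ for all $\emptyset\ne U\subsetneq V$.

## 2.2 Structure of collapsible points

**Definition 1** (Tight pair, collapsible point)**.** Let $x\ge 0$ satisfy the degree constraints. Two nodes $a,b$ form a *tight pair* if $x_{ab}+x_{ba}=1$. *Shrinking* the pair means identifying $a$ with $b$ and deleting the arcs between them, which preserves the degree constraints. We call $x$ *collapsible* if a sequence of such operations reduces it to two nodes.

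We apply the same terms to 3-regular multigraphs. There, a tight pair consists of two nodes joined by exactly three arcs.

**Lemma 1.** *Every collapsible 3-regular multigraph represents a point of $\mathfrak P^n_3$.*

*Proof.* We use induction on $n$, the case $n=2$ being clear. Let $\{a,b\}$ be the first pair to be shrunk. By induction, $d(U)\ge6$ for every non-empty proper set $U$ that does not separate $a$ from $b$.

Now let $a\in U$ and $b\notin U$. If $U=\{a\}$, then $d(U)=6$. Otherwise, at most three of the six arcs at $a$ have their other end in $U$, so $d(U)\ge d(U\setminus\{a\})\ge6$. □

**Theorem 1** (Splitting into two closed walks)**.** *Let $x\in\mathfrak P^n_3$ be collapsible. The arcs of its multigraph can be colored red and blue so that each color class is connected, spanning, and balanced at every node. Consequently, $\mathrm{ATSP}(c)\le\frac32\,c\cdot x$ for every metric cost $c$.*

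*Proof.* For $n=2$, color one arc in each direction red and the others blue. For $n>2$, shrink the first pair $\{a,b\}$ to a node $w$ and color the smaller multigraph by induction. Both colors meet $w$. So one of them, say red, has exactly one arc entering $w$ and one arc leaving it.

Undo the shrinking, and let $p$ be the number of copies of $ab$. There are $3-p$ copies of $ba$. Among the arcs already colored, $p$ enter $a$, $p$ leave $b$, $3-p$ enter $b$, and $3-p$ leave $a$. We distinguish three cases.

- If red enters at $a$ and leaves from $b$, then $p\ge1$. Color one copy of $ab$ red.
- If red enters at $b$ and leaves from $a$, then $3-p\ge1$. Color one copy of $ba$ red.
- If red enters and leaves at the same node, then $p\ge1$ and $3-p\ge1$. Color one copy of $ab$ and one copy of $ba$ red.

Color the remaining arcs between $a$ and $b$ blue. Red is balanced at every node, and hence so is blue. Each color contains an arc between $a$ and $b$, so it remains connected and spanning.

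The two classes together cost $3\,c\cdot x$. Shortcutting an Euler tour of the cheaper class proves the inequality. □

# 3 Vertex construction

## 3.1 Strands and cells

**Definition 2** (Strand, link, cell)**.** A *strand* is a multigraph with two terminals $s\neq t$. The terminal $s$ has out-degree $2$ and in-degree $1$, the terminal $t$ has in-degree $2$ and out-degree $1$, and every other node has in-degree and out-degree $3$.

A *link* from $u$ to $v$ consists of two *forward* arcs $uv$ and one *backward* arc $vu$. These three arcs form a *bundle*.

Let $L$ and $R$ be disjoint strands with terminals $s_L,t_L$ and $s_R,t_R$. The *cell* from $u$ to $v$ built on $L$ and $R$ consists of $L$, $R$, two further nodes $u,v$, and the three bundles of Table 1.

Table 1: The bundles of a cell.

| Bundle | Joins | Forward arcs | Backward arc |
|---|---|---|---|
| entry | $u$ and $L$ | $us_L,\ us_L$ | $t_Lu$ |
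| middle | $L$ and $R$ | $s_Ls_R,\ t_Lt_R$ | $s_Rt_L$ |
| exit | $R$ and $v$ | $t_Rv,\ t_Rv$ | $vs_R$ |

The bundles add two entering arcs and one leaving arc at each of $s_L$ and $s_R$. They add one entering arc and two leaving arcs at each of $t_L$ and $t_R$. Thus a cell, like a link, is a strand with terminals $u$ and $v$. Joining strands *in series*, by identifying the terminal $t$ of each with the terminal $s$ of the next, again gives a strand.

Fix $k\ge1$ and integers $r_0,\dots,r_k\ge3$. We define:

- $H_0$ as $r_0$ links in series;
- $H_j$, for $1\le j\le k$, as $r_j$ cells in series, each built on two new copies of $H_{j-1}$;
- $D$ as $H_k$ together with one or more *closing links*, joined in series from its terminal $t$ to its terminal $s$.

The multigraph $D$ is 3-regular. Let $n$ be its number of nodes, and let $\overline x_{uv}$ be one third of the number of copies of $uv$ in $D$.

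Consider a copy $H$ of some $H_j$ in $D$. Its *own bundles* are its $r_0$ links if $j=0$, and the $3r_j$ bundles of its $r_j$ cells otherwise. They divide $H$ into a sequence of blocks, each of which is a single node or a copy of $H_{j-1}$. The first and last blocks are the terminals, and no other block meets an arc outside $H$. This gives the following property.

> **(P)** The union of two distinct own bundles of $H$ is exactly the set of arcs entering or leaving $U$, where $U$ is the union of the blocks between them.

Let $z$ be a circulation on $D$. By (P), the forward value minus the backward value of $z$ is the same on all own bundles of $H$. We call it the *net flow* of $z$ through $H$.

## 3.2 Feasibility and extremality

**Proposition 1.** *The point $\overline x$ is collapsible and belongs to $\mathfrak X^n_3$.*

*Proof.* For $j<k$, each copy of $H_j$ is an induced subgraph of $D$. By induction on $j$, it can be shrunk to a single node: first shrink its copies of $H_{j-1}$, and then merge its blocks in order. Once all copies of $H_{k-1}$ are shrunk, $D$ has become a ring in which consecutive nodes form tight pairs. This ring shrinks to two nodes. Hence $\overline x$ is collapsible, and it is feasible by Lemma 1.

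Let $y\in\mathfrak P^n$ vanish outside the support of $\overline x$ and be tight on all tight sets of $\overline x$. Let $H$ be a copy of some $H_j$. By (P), any two own bundles $\beta\ne\beta'$ of $H$ satisfy $y(\beta)+y(\beta')=2$. There are at least three own bundles, so each has value $1$. They also have the same net flow. Hence they all have the same forward value $p(H)$ and backward value $1-p(H)$.

Suppose that $j\ge1$. Write $p=p(H)$, and take a cell of $H$ built on $L$ and $R$. The degree constraints at $s_L$ and at $t_R$ read

$$p+(1-p(L))=1,\qquad p(L)+y_{s_Ls_R}=1,$$
$$p+(1-p(R))=1,\qquad p(R)+y_{t_Lt_R}=1.$$

Therefore $p(L)=p(R)=p$ and $y_{s_Ls_R}=y_{t_Lt_R}=1-p$. The forward value of the middle bundle is $p$, so $p=2(1-p)$ and $p=2/3$.

Every copy of $H_0$ is the strand $L$ or $R$ of some cell. Thus $y$ agrees with $\overline x$ on all of $H_k$. The degree constraints then determine $y$ on the closing links, one after another. Hence $y=\overline x$. □

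# 4 Integrality gap of the construction

## 4.1 Costs and optimality

For $0\le j\le k$, let

$$P_j:=r_0r_1\cdots r_j,\qquad B_j:=(2-2^{-j})P_j,\qquad C_j:=2^{-j}P_j .$$

Then $C_j\le B_j$ and $B_j+C_j=2P_j$. For $j\ge1$ we also have

$$B_j=r_j\left(B_{j-1}+\tfrac12C_{j-1}\right),\qquad C_j=\tfrac12r_jC_{j-1}.\tag{1}$$

We give the three arcs of each bundle a common length, as follows.

- The links of $H_0$ have length $1$, and the closing links have length $0$.
- In a cell built on copies of $H_{j-1}$, the entry and exit bundles have length $B_{j-1}/2$, and the middle bundle has length $C_{j-1}/2$.

Let $c$ be the shortest-path metric of $D$. Let $W_j$ be one third of the total length of the arcs of $H_j$. By (1),

$$W_0=r_0,\qquad W_j=2r_jW_{j-1}+B_j,\qquad\text{and hence}\qquad W_j\ge2^jP_j.\tag{2}$$

Given $y\in\mathfrak P^n$, send $y_{uv}$ units of flow along one shortest $u$–$v$ path in $D$, for every pair $u,v$. We call the resulting circulation $z\ge0$ a *routing* of $y$. Its length is $c\cdot y$, and it is integral if $y$ is a tour. At least one unit of $z$ enters and leaves every non-empty proper node set. So (P) gives

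$$z(\beta)+z(\beta')\ge2\quad\text{for any two own bundles }\beta\neq\beta'\text{ of the same copy of }H_j.\tag{3}$$

**Lemma 2.** *We have $c\cdot\overline x=\mathrm{ASEP}(c)=W_k$.*

*Proof.* The cost of an arc of $D$ is at most its length, so $c\cdot\overline x\le W_k$.

Conversely, let $z$ be a routing of $y\in\mathfrak P^n$. In each copy of each $H_j$, group the own bundles by kind: links, entry, middle, or exit. Each group consists of at least two bundles, all of the same length. Averaging (3) over the pairs in a group shows that the mean of $z(\beta)$ in that group is at least $1$. Summing over all groups gives $c\cdot y\ge W_k$. □

## 4.2 Length of a tour

A non-zero net flow allows a tour to save length inside a strand. The next lemma bounds this saving by $B_j$ in the forward direction and by $C_j$ in the backward direction. Define

$$A_0:=2r_0-2,\qquad A_j:=2r_jA_{j-1}+2(r_j-1)P_{j-1},\qquad g_j(F):=\begin{cases}B_j&\text{if }F>0,\\0&\text{if }F=0,\\C_j&\text{if }F<0.\end{cases}$$

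**Lemma 3.** *Let $z$ be a routing of a tour, let $H$ be a copy of $H_j$, and let $F$ be the net flow of $z$ through $H$. Then the length of $z$ on the arcs of $H$ is at least $A_j-g_j(F)$.*

*Proof.* By (3), at most one own bundle of $H$ is unused. We proceed by induction on $j$.

Let $j=0$. If $F\ne0$, every link is used, so the length is at least $r_0\ge A_0-g_0(F)$. If $F=0$, every used link carries at least two units, so the length is at least $2(r_0-1)=A_0$.

Let $j\ge1$, and write $A,B,C,g$ for $A_{j-1},B_{j-1},C_{j-1},g_{j-1}$. Consider one cell of $H$. Let $e$ and $e'$ be the forward values of its entry and exit bundles, and let $a=z(s_Ls_R)$ and $b=z(t_Lt_R)$. The backward values of the entry, middle, and exit bundles are $e-F$, $a+b-F$, and $e'-F$. In particular,

$$e\ge F,\qquad a+b\ge F,\qquad e'\ge F.\tag{4}$$

The three bundles contribute the length

$$B(e+e')+C(a+b)-\left(B+\tfrac12C\right)F .$$

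By conservation at $s_L$ and $t_R$, the net flows through $L$ and $R$ are $e-a$ and $e'-b$. By induction, the length of $z$ in the cell is therefore at least $2A+\Delta$, where

$$\Delta:=\big[Be+Ca-g(e-a)\big]+\big[Be'+Cb-g(e'-b)\big]-\left(B+\tfrac12C\right)F .$$

Every integer $m$ satisfies $g(m)\le B\max\{m,0\}+C\max\{-m,0\}$. Hence

$$\Delta\ge(B+C)\big(\min\{e,a\}+\min\{e',b\}\big)-\left(B+\tfrac12C\right)F.\tag{5}$$

If $e$, $e'$, and $a+b$ are all positive, the two minima sum to at least $1$. We now consider the possible values of $F$.

- If $F<0$, then (5) gives $\Delta\ge B+\frac12C$.
- If $F=0$ and all three bundles are used, then $e$, $e'$, and $a+b$ are positive, so $\Delta\ge B+C$. At most one cell of $H$ has an unused bundle, and in that cell (5) gives $\Delta\ge0$.
- If $F=1$, then (4) and (5) give $\Delta\ge\frac12C$.
- If $F\ge2$, then (4) and $g\le B$ give $\Delta\ge\left(B+\frac12C\right)F-2B\ge C\ge\frac12C$.

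We sum over the $r_j$ cells, noting that $A_j=2r_jA+(r_j-1)(B+C)$. For $F=0$ the sum is at least $A_j$. For $F\ne0$, the cases above and (1) show that it is at least

$$2r_jA+r_j(B+C)-g_j(F)\ \ge\ A_j-g_j(F).\qquad\square$$

**Theorem 2** (Lower bound for third-integer vertices)**.** *The collapsible vertex $\overline x\in\mathfrak X^n_3$ of Section 3 satisfies*

$$\mathrm{Gap}(\overline x)\ \ge\ \frac32-2^{-k}-\sum_{j=0}^k\frac{2^{1-j}}{r_j}.$$

*In particular, for every sufficiently large $n$ there is a collapsible vertex in $\mathfrak X^n_3$ with gap at least $3/2-2^{-\sqrt{\log_2n}}$.*

*Proof.* Let $\varepsilon_j:=\frac12(3W_j+B_j)-A_j$, so that $\varepsilon_0=2$. By (1), we have $2B_j=r_j(B_{j-1}+2P_{j-1})$. Together with (2), this yields

$$\begin{aligned}\varepsilon_j&=3r_jW_{j-1}+2B_j-2r_jA_{j-1}-2(r_j-1)P_{j-1}\\&=2r_j\varepsilon_{j-1}+2P_{j-1}.\end{aligned}$$

Dividing by $2^jP_j$ and summing, we obtain

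$$\frac{\varepsilon_k}{2^kP_k}=\sum_{j=0}^k\frac{2^{1-j}}{r_j}.$$

Lemma 3, applied to $H_k$, gives

$$\mathrm{ATSP}(c)\ge A_k-B_k=\tfrac32W_k-\tfrac12B_k-\varepsilon_k\ge\tfrac32W_k-P_k-\varepsilon_k .$$

By Lemma 2, $\overline x$ is optimal for $c$, with value $W_k\ge2^kP_k$. The first claim follows.

For the second claim, take $r_j=2^{k+2-j}$. The bound becomes $3/2-(k+3)2^{-k-1}$. The number $n_j$ of nodes of $H_j$ satisfies $n_0=r_0+1$ and $n_j=r_j(2n_{j-1}+1)+1\le3r_jn_{j-1}$. So $H_k$ has at most $3^{k+1}P_k=2^{k^2/2+O(k)}$ nodes.

Given a large $n$, choose the largest $k$ for which this strand $H_k$ has at most $n$ nodes, and use enough closing links to reach exactly $n$ nodes. Then $k\ge\sqrt{2\log_2n}-O(1)$. For large $n$, this implies $(k+3)2^{-k-1}\le2^{-\sqrt{\log_2n}}$. □

Theorems 1 and 2 together give the following.

**Corollary 1.** *The supremum of $\mathrm{Gap}(\overline x)$ over all collapsible third-integer vertices is exactly $3/2$.*

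**Remark 1.** The example does not rely on zero costs or on ties. The vertex $\overline x$ is the unique minimizer of some cost $c'$. Adding a large constant to every entry makes $c'$ positive and metric without changing the minimizer. For $\eta>0$, the cost $c+\eta c'$ is then positive and metric, and it has $\overline x$ as its unique ASEP optimum. Its gap tends to that of $c$ as $\eta\to0$.

# 5 Limits of the enumeration approach

By Corollary 1, a search for third-integer vertices with gap above $3/2$ must leave the collapsible class. We now show two difficulties that an exhaustive search in the style of [11] would meet.

## 5.1 Extremality checking

At a point with values in $\{0,1/2\}$, every active degree or subtour constraint involves exactly two arcs of the support. This is why the circuit algorithm of [11] can decide extremality by merging classes of arcs. At a third-integer point a constraint can involve three arcs, which is enough to encode any homogeneous linear system.

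The reduction to three-term equations below is a standard device (compare Průša and Werner [10]), and the replacement of nodes by directed cycles is due to Carr and Vempala [3]. A different universality result, for faces of the integer ATSP polytope, appears in [1].

The *size* of an integer matrix is its number of columns plus the total number of binary digits of its non-zero entries.

**Theorem 3** (Extremality encodes rank)**.** *Let $M$ be an integer matrix of size $N$, given by the list of its non-zero entries. In $O(N)$ steps one can construct three cycle covers on $n=O(N)$ nodes such that their average $x$ lies in $\mathfrak P^n$ and the smallest face containing $x$ has dimension $\dim\ker M$. In particular, $x$ is a vertex if and only if $M$ has full column rank.*

*Proof.* We first rewrite $Mw=0$ so that every equation sets a sum of three distinct variables to zero. Introduce variables $\zeta_1,\dots,\zeta_4$ and the four equations given by their triples. These force every $\zeta_i$ to vanish.

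An equation $w+w'+\zeta_1=0$ with a new variable $w'$ negates $w$, and two negations copy $w$. An equation $w+w'+w''=0$ with a new variable $w''$, followed by a negation, adds two distinct variables. By repeated doubling and addition, $O(N)$ such equations compute the value $\rho$ of each non-zero row of $Mw$. We then impose $\rho+\zeta_1+\zeta_2=0$. Finally, we negate each original variable once, so that the incidence graph of variables and equations is connected. The resulting system has $O(N)$ equations, and its solution space is isomorphic to $\ker M$.

Next, build a multigraph $G$ with a node $(i,q)$ for each $i\in\{1,2,3,4\}$ and each equation $q$. For each variable $w$, add a directed cycle $\Gamma_w$ that visits, in lexicographic order, the nodes $(i,q)$ such that $w$ occurs in $q$. The multigraph $G$ is 3-regular and has the following property.

> **(Q)** At least three arcs leave every non-empty proper node set $U$. If exactly three do, they lie on the cycles of the three variables of one equation, one on each.

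Indeed, if $U$ contains some but not all copies of an equation, then all three cycles of that equation leave $U$. Otherwise, by connectivity, some variable occurs both in an equation inside $U$ and in one outside $U$. Its cycle then leaves $U$ at least four times.

Now replace each node of $G$ by a triangle with two copies of each of the arcs $v_1v_2$, $v_2v_3$, $v_3v_1$. Number the three cycles through the node. Let the $\ell$-th cycle enter at $v_\ell$ and leave from $v_{\ell-1}$, with indices modulo $3$. The triangles form one cycle cover, taken twice, and the arcs inherited from $G$ form a third. Let $x$ be the average of these covers.

Consider a node set $U$ that splits $\tau\ge1$ triangles. In each of them, one node is separated from the other two. Moving that node to the other side lowers $d(U)$ by at least $2$. Do this in all $\tau$ triangles.

- If the result is a non-empty proper set, then $d(U)\ge6+2\tau$ by (Q).
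- Otherwise, $U$ or its complement consists of $\tau$ nodes from distinct triangles. Then either $\tau=1$ and $d(U)=6$, or $d(U)\ge4\tau\ge8$.

Together with (Q), this shows that $x\in\mathfrak P^n$. It also shows that every tight set, apart from single nodes and their complements, is a union of triangles. Each triangle is itself tight.

The directions of the smallest face containing $x$ are the vectors $y$ on the support of $x$ that satisfy the homogeneous degree equations and have $y(\delta^+(U))=0$ for all tight $U$. The degree equations say exactly that the inherited arcs entering $v_\ell$ and leaving $v_{\ell-1}$ both have value $-y_{v_{\ell-1}v_\ell}$. So their solutions correspond bijectively to the assignments of one value to each cycle $\Gamma_w$. The triangles impose the equations of our system on these values, and by (Q) the other tight sets only repeat them. The space of directions is therefore isomorphic to $\ker M$. □

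Thus a near-linear-time analogue of the circuit test for three covers would decide, in near-linear time, whether an arbitrary sparse square integer matrix is singular.

## 5.2 Vertex generation

Each additional cycle cover multiplies the number of candidates by about $n!$. The next result, proved in Appendix A, shows that the number of vertices does not keep pace.

**Theorem 4** (Few tuples give a vertex)**.** *For every $\alpha\ge2$ there is a constant $K_\alpha$ such that, for all $n\ge 3$:*

*i. $|\mathfrak X^n_\alpha|\le K_\alpha^n\,(n!)^2$;*

*ii. the fraction of ordered $\alpha$-tuples of cycle covers whose average is a vertex of $\mathfrak P^n$ is at most $K_\alpha^n\,(n!)^{2-\alpha}$.*

# 6 Conclusions and future work

We have constructed third-integer vertices whose integrality gap tends to $3/2$, and we have shown that this value is optimal among collapsible third-integer vertices. Within the collapsible class, three cycle covers therefore give a strictly smaller worst-case gap than two, for which it is $2$. We have also shown that neither the generation stage nor the extremality stage of [11] carries over to three covers without a substantial loss.

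The supremum of the gap over *all* third-integer vertices remains open. It is at least $3/2$ by Theorem 2, and at most $3$ because the multigraph of such a vertex has an Euler tour. It would equal $3/2$ if Theorem 1 held without the collapsibility assumption, and we know of no counterexample. Odd denominators $\alpha\ge5$ are also open, even for collapsible vertices, since the cell of Table 1 forces the denominator $3$.

# Appendix A Omitted Proofs

We use the following standard consequence of uncrossing (see Goemans [6]). For every vertex $x$ of $\mathfrak P^n$ there is a laminar family $\mathcal L$ of tight sets such that $x$ is the only vector on its support that satisfies the degree equations and the equations $x(\delta^+(S))=1$ for $S\in\mathcal L$.

*Proof of Theorem 4.* For each $x\in\mathfrak X^n_\alpha$, fix an inclusion-minimal such family $\mathcal L$, and let $E$ be the support of $x$. The family contains no singleton, so $|E|\le2n+|\mathcal L|\le3n$.

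The set $V$, the members of $\mathcal L$, and the singletons form a rooted tree under inclusion, with at most $2n$ nodes. For an inner node $S$, let $d_S$ be its number of children. Let $E_S$ be the set of support arcs joining two different children of $S$. The sets $E_S$ partition $E$, and $\sum_Sd_S=n+|\mathcal L|$.

We claim that $|E_S|\ge d_S$. All children are tight, so $x(E_V)=d_V$ and $x(E_S)=d_S-1$ for $S\in\mathcal L$. The claim can therefore fail only if $S\in\mathcal L$ and every arc of $E_S$ has value $1$. In that case, each such arc is the only support arc leaving the child that contains its tail. The equation of $S$ then follows from those of its children, contradicting minimality. This proves the claim. Since $\sum_S(|E_S|-d_S)\le n$, it follows that

$$\prod_S\frac{|E_S|!}{d_S!}\le(3n)^n.\tag{6}$$

Order the children of every inner node. This can be done in $\prod_Sd_S!$ ways. The *type* of $x$ with such an ordering consists of:

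- the ordered tree, without leaf labels;
- the numbers of heads and tails of support arcs at each leaf;
- for each of these arc ends, the node $S$ such that its arc lies in $E_S$.

Only $2^{O(\alpha n)}$ types occur. There are $2^{O(n)}$ ordered trees and at most $\alpha^{2n}$ choices of degrees. Moreover, every support arc has value at least $1/\alpha$, so at most $2\alpha$ support arcs enter or leave a tight set. Working upward through the tree, we can therefore record the last item by choosing, for each non-root node, which of its at most $2\alpha$ pending arc ends are matched at its parent.

The type determines all the numbers $d_S$ and $|E_S|$. Given the type, the vertex and its ordering are determined by the leaf labels, a matching of tails to heads in each $E_S$, and the arc values. There are at most $n!\,\alpha^{3n}\prod_S|E_S|!$ such choices. We count each ordering of a vertex with weight $1/\prod_Sd_S!$, so that each vertex has total weight $1$. By (6),

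$$|\mathfrak X^n_\alpha|\le2^{O(\alpha n)}\,n!\,\alpha^{3n}(3n)^n .$$

Since $n^n\le e^nn!$, this proves (i).

A given point is the average of at most $(\alpha!)^n$ ordered tuples, because a tuple is determined by how the $\alpha$ arcs leaving each node are distributed among the covers. The cycle covers correspond to the derangements of $V$, of which there are at least $n!/3$. After enlarging $K_\alpha$, this gives (ii). □
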